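\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\newcommand{\R}{\mathbb R}
\newcommand{\Hs}{\mathscr H}
\newcommand{\Cc}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title[Recovering a domain from one point]{Recovering the domain and the medium of a stochastic time-fractional diffusion-wave equation from one point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we consider the multi-term time-fractional diffusion-wave equation driven by a spatial fractional noise with Hurst index $H$, in an unknown domain of dimension two or three. The medium is unknown and anisotropic, and is homogeneous and isotropic near a single sensor. The data is the covariance of the solution at the sensor over an arbitrarily short time interval. For $H\neq\frac12$, and under explicit generic conditions, we prove that this data determines the domain, the diffusion tensor, the potential, and the position of the sensor up to a rigid motion. The Hurst index, the fractional orders, and, up to a sign, the source function are determined at the same time. For white noise, $H=\frac12$, uniqueness fails for every domain and every medium. For homogeneous planar media, we show in addition that a generic simply connected domain is determined among all smooth bounded domains. This answers affirmatively a randomly forced, one-point version of Kac's question.
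\end{abstract}

\maketitle

\section{Introduction}

Time-fractional differential equations (TFDEs) describe transport and relaxation in media with memory \cite{MK}, and several fractional derivatives are combined when the memory acts on several time scales. In inverse source problems for such equations, the region in which the process takes place and the medium that fills it are usually assumed to be known. It is natural to ask whether the fluctuations produced by a random source already contain this information.

In this paper, we study the equation
\begin{equation}\label{eq:main}
\left\{
\begin{aligned}
&\sum_{k=1}^n b_k\partial_t^{\alpha_k}u-\nabla\cdot(\sigma\nabla u)+qu=f(t)\dot B^H(x), && (x,t)\in D\times(0,T),\\
&u(x,0)=0, && x\in D,\\
&\partial_tu(x,0)=0, && x\in D,\quad\text{if }\alpha_n>1,\\
&\nu\cdot\sigma\nabla u=0, && (x,t)\in\partial D\times(0,T).
\end{aligned}
\right.
\end{equation}
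Here $D\subset\R^d$, $d\in\{2,3\}$, is a bounded connected open set with smooth boundary and outward normal $\nu$. The orders of the Caputo derivatives satisfy $0<\alpha_1<\dots<\alpha_n<2$, and $b_k>0$, $b_n=1$. The symmetric positive definite matrix $\sigma$ and the potential $q\geq0$ are smooth on $\overline D$, and $f\in L^\infty(0,T)$ is real. The noise $\dot B^H$, $H\in(0,1)$, is the stationary Gaussian field on $\R^d$ with spectral density $|\zeta|^{1-2H}$. On the line, this density is that of the derivative of a fractional Brownian motion. The solution is recorded at one point $x_0\in D$, and we assume throughout that
\begin{equation}\label{eq:hom}
\sigma=I\quad\text{and}\quad q=0\quad\text{in some neighborhood of }x_0.
\end{equation}
This neighborhood may be arbitrarily small and need not be known.

We call the collection of $D,\sigma,q,x_0,H,f$, and $\{(\alpha_k,b_k)\}_{k=1}^n$ a \emph{model}. The direct problem is to find $u$ for a given model. The inverse problem is to find the whole model from the scalar function
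\begin{equation}\label{eq:data}
\mathcal R(t,\tau)=\mathbb E\left[u(x_0,t)u(x_0,\tau)\right],\quad 0<t,\tau<T.
\end{equation}

For deterministic TFDEs, a scalar time trace is known to determine fractional orders and temporal source factors in various settings \cite{LY,AY}. Coefficients depending on several variables have been recovered from spatially distributed observations. In \cite{KLLY}, they are determined from a boundary measurement of the response to a designed input. In \cite{LW}, a manifold is determined from the response to a designed source on an open set. For classical equations with uncontrolled sources, a manifold or a potential can be recovered from observations on an open set, either by correlating the response to white noise \cite{HLOS} or, under geometric conditions, from one generic solution \cite{FK}.

Inverse random source problems for TFDEs with temporal noise were studied in \cite{NHZ,FLW,LLZ}. For spatial noise, Gong et al. \cite{GLWX} treated the source $f(t)\dot B^{1/2}(x)$. Feng, Yao, Li, and Wang \cite{FYLW}, whose work is our starting point, treated multi-term equations and all $H\in(0,1)$. Both papers work on a known interval with known coefficients, and recover the modulus of the Fourier transform of $f$ from second moments at one point. Higher dimensions and the recovery of (random) potentials are named as open directions in \cite{FYLW}.

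The inverse problem is also related to Kac's question \cite{Kac} of whether the spectrum determines a domain, which has a negative answer \cite{GWW}. When $H=\frac12$, the data \eqref{eq:data} depends on the geometry only through the eigenvalues and the values of the spectral projection kernels at $(x_0,x_0)$, that is, through the pointwise counting function of \cite{WX}. There are noncongruent polygons with marked points for which the Dirichlet versions of these quantities agree \cite{BCDS}. Positive results are available for richer data, such as the counting function at every point \cite{WWX}, or the law of a non-Gaussian process that encodes the $L^4$ norm of the heat flow \cite{Ass}.

The purpose of this paper is to show that the situation changes as soon as $H\neq\frac12$. Our main result, Theorem \ref{thm:main}, states that two models with the same data \eqref{eq:data} differ only by a rigid motion and by the sign of $f$. It requires that no eigenfunction vanish at the sensor in either model, and that the mean curvature of one of the boundaries satisfy a nondegeneracy condition. Both requirements are generic. In particular, a function of two time variables determines a three-dimensional body together with the seven functions $\sigma_{ij}$ and $q$, and the usual invariance of anisotropic inverse problems under changes of variables is absent. For $H=\frac12$, the conclusion is always false (Theorem \ref{thm:white}). For homogeneous planar media, no genericity is needed for the competing model (Theorem \ref{thm:plane}). To our knowledge, these are the first results in which the correlations of a linear equation at one point determine a general smooth domain or an anisotropic medium.

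The proof rests on the fact that the covariance operator of the noise is nonlocal and does not commute with the elliptic operator. We first show that the data determines this pair of operators up to a common unitary equivalence $U$. The covariance operator creates a singularity at $\partial D$ that is proportional to the boundary value of its argument. This forces $U$ to preserve the distance to the boundary, from which we deduce that $U$ is a finite combination of rigid motions on some small ball. Nonlocality then extends this formula to all of $\R^d$.

Three ideas are borrowed. The elimination of $f$ uses the cross relation from blind channel identification \cite{XLTK}. The unique continuation property of Riesz kernels goes back to Riesz \cite{Riesz} and underlies the fractional Calder\'on problem \cite{GSU}. The principle that a unitary copy of the Laplacian on interior test functions determines a generic manifold is due to Belishev \cite{Bel}, and Lemma \ref{lm:sheets} is a local statement of this type.

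The paper is organized as follows. Section \ref{sec:2} contains the required facts about the elliptic operator and the noise. The direct problem is solved in Section \ref{sec:3}. Section \ref{sec:4} proves uniqueness for $H\neq\frac12$ and nonuniqueness for $H=\frac12$. Planar domains are treated in Section \ref{sec:5}, and Section \ref{sec:6} lists some remaining questions.

\section{Preliminaries}\label{sec:2}

In this section, we fix the notation and prove two properties of the covariance operator. Functions on $D$ are extended by zero to $\R^d$. The bracket $(\cdot,\cdot)$ denotes the $L^2$ pairing and its extension to distributions. The letters $C$ and $c$ denote constants that may change from line to line.

\subsection{The elliptic operator}

Let $A=-\nabla\cdot\sigma\nabla+q$ be the self-adjoint operator in $L^2(D)$ with the boundary condition in \eqref{eq:main}. Let $\{\phi_j\}_{j\geq0}$ be a real orthonormal basis of eigenfunctions, with eigenvalues $0\leq\lambda_0\leq\lambda_1\leq\cdots$. For $r\in\R$, let $\Hs^r$ be the Hilbert space with norm $\|(1+A)^{r/2}v\|_{L^2}$. We have $\Hs^r\subset H^r(D)$ for $r\geq0$, with equality for $r<\frac32$. For $|r|<\frac12$, the space $\Hs^r$ consists of the elements of $H^r(\R^d)$ supported in $\overline D$ (cf. \cite{Fuj,LM}). The space $\Hs^\infty=\bigcap_r\Hs^r$ contains $C_0^\infty(D)$, and its elements are smooth on $\overline D$ and satisfy the boundary condition.

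Let $\rho(x)$ be the distance from $x$ to $\partial D$ in the Riemannian metric $g=\sigma^{-1}$. Solutions of $(\partial_t^2+A)w=0$ propagate with unit speed in this metric, and they satisfy Tataru's unique continuation theorem.

\begin{lemma}[cf. \cite{Tat95,KKL}]\label{lm:ucp}
Let $w$ be a smooth solution of $\partial_t^2w-\nabla\cdot(\sigma\nabla w)+qw=0$ on $\overline D\times(-r,r)$. If $w=\nu\cdot\sigma\nabla w=0$ on $\partial D\times(-r,r)$, then $w(\cdot,0)=0$ in $\{\rho<r\}$.
\end{lemma}

\subsection{Fractional noise}

Put $s=H-\frac12\in(-\frac12,\frac12)$. The noise is the centered Gaussian family, linear in $v$, with
\[
\mathbb E\left[\dot B^H(v)\dot B^H(w)\right]=\langle v,w\rangle_s:=(2\pi)^{-d}\int_{\R^d}|\zeta|^{-2s}\hat v(\zeta)\overline{\hat w(\zeta)}\dd\zeta .
\]
This is the $d$-dimensional form of the isometry in \cite{FYLW}. Since $D$ is bounded, the associated norm $\|\cdot\|_s$ is an equivalent norm on $\Hs^{-s}$. The covariance operator is $\Cc=(-\Delta)^{-s}$ on $\R^d$. We write $\Cc_Dv=(\Cc v)|_D$, so that $\Cc_D:\Hs^{-s}\to\Hs^s$ and $\langle v,w\rangle_s=(\Cc_Dv,w)$.

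For $s\neq0$ and every integer $k\geq0$, the convolution kernel of $\Delta^k\Cc$ is given away from the origin by
\begin{equation}\label{eq:kernel}
c_k|x|^{2s-d-2k},\quad c_k\neq0.
\end{equation}
Indeed, $c_0=\Gamma(\frac d2-s)/(4^s\pi^{d/2}\Gamma(s))$ and $c_{k+1}=(2s-d-2k)(2s-2-2k)c_k$. The next lemma is a form of the classical antilocality property \cite{Riesz,GSU}.

\begin{lemma}\label{lm:anti}
Let $s\neq0$, and let $\mu$ be a compactly supported distribution on $\R^d$.
\begin{enumerate}
\item[(i)] If $\mu$ vanishes near a point $x$ and $\Delta^k\Cc\mu(x)=0$ for all $k\geq0$, then $\mu$ annihilates every smooth function that is radial about $x$.
\item[(ii)] If $\mu$ and $\Cc\mu$ both vanish on a nonempty open set, then $\mu=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $x=0$. By \eqref{eq:kernel}, $\mu$ annihilates $|y|^{2s-d}P(|y|^{-2})$ for every polynomial $P$. Polynomials are dense in $C^\infty$ of a compact interval, which proves (i). In case (ii), part (i) shows that the real analytic function $\mu*\mathrm e^{-|\cdot|^2}$ vanishes on an open set. It therefore vanishes identically, and $\hat\mu=0$.
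\end{proof}

\begin{lemma}\label{lm:bdry}
Let $s\neq0$ and $v\in C^\infty(\overline D)$. If $\Cc_Dv\in\Hs^r$ for all $r<\frac32$, then $v=0$ on $\partial D$.
\end{lemma}

\begin{proof}
Fix $r$ with $\max\{0,2s+\frac12\}<r<\frac32$, and let $w\in H^r(\R^d)$ be an extension of $\Cc_Dv$. Let $\chi_\epsilon$ be a standard nonnegative radial mollifier supported in $\{|x|\leq\epsilon\}$, and set $w_\epsilon=\chi_\epsilon*\Delta w$. Then $\|w_\epsilon\|_{L^2}\leq C\epsilon^{r-2}$ and $\|w_\epsilon\|_{H^1}\leq C\epsilon^{r-3}$. The trace inequality, which is uniform on the parallel surfaces close to $\partial D$, gives
\begin{equation}\label{eq:trace}
\int_{\partial D}|w_\epsilon(y-2\epsilon\nu(y))|^2\dd S(y)\leq C\|w_\epsilon\|_{L^2}\|w_\epsilon\|_{H^1}\leq C\epsilon^{2r-5}=o(\epsilon^{4s-4}).
\end{equation}

Let $\bar v\in C_0^\infty(\R^d)$ agree with $v$ in $D$. By \eqref{eq:kernel}, we have
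\[
\Delta w(x)=\Delta\Cc\bar v(x)-c_1\int_{\R^d\setminus D}|x-\xi|^{2s-d-2}\bar v(\xi)\dd\xi,\quad x\in D,
\]
where the first term is bounded. Fix $y\in\partial D$, and substitute $x=y+\epsilon e$ with $|e+2\nu(y)|\leq1$, and $\xi=y+\epsilon\eta$. For small $\epsilon$, we have $|e-\eta|\geq1$ on the domain of integration. Hence, boundedly in $e$,
\[
\epsilon^{2-2s}\Delta w(y+\epsilon e)\to-c_1v(y)\int_{\eta\cdot\nu(y)>0}|e-\eta|^{2s-d-2}\dd\eta .
\]
Averaging in $e$ yields $\epsilon^{2-2s}w_\epsilon(y-2\epsilon\nu(y))\to cv(y)$ with $c\neq0$. The result follows from \eqref{eq:trace} and Fatou's lemma.
\end{proof}

\subsection{Caputo fractional derivative}

For noninteger $\alpha$ and $l=\lceil\alpha\rceil$, the Caputo derivative $\partial_t^\alpha v$ is the convolution on $(0,t)$ of $\partial_t^lv$ with $t^{l-\alpha-1}/\Gamma(l-\alpha)$. For zero initial data, the Laplace transform turns it into multiplication by $p^\alpha$. The time operator in \eqref{eq:main} therefore has the symbol
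\[
Z(p)=\sum_{k=1}^nb_kp^{\alpha_k}.
\]
To work on a finite time interval, we use the following consequence of Titchmarsh's convolution theorem.

\begin{lemma}[cf. \cite{Tit}]\label{lm:tit}
Let $f,k\in L^1(0,T)$, where $k$ is real analytic on $(0,\infty)$. If $f*k=0$ on $(0,T)$, then $f=0$ almost everywhere on $(0,T)$ or $k\equiv0$.
\end{lemma}

\section{The direct problem}\label{sec:3}

In this section, we study the Green function of the problem in the Laplace domain and use it to represent the data.

\subsection{The problem in the Laplace domain}

For $x\in\overline D$, let $G_{z,x}=(z+A)^{-1}\delta_x$. Since $d\leq3$ and $s>-\frac12$, we can fix $r$ with $\frac d2<r<2+s$. By Sobolev embedding, $\delta_x$ is bounded in $\Hs^{-r}$ uniformly in $x$. Thus $z\mapsto G_{z,x}$ is a meromorphic function with values in $\Hs^{-s}$.

\begin{lemma}\label{lm:K}
There are $\epsilon>0$ and an $\Hs^{-s}$-valued function $K_x(t)$, holomorphic in a sector around $(0,\infty)$, such that $\|K_x(t)\|_s\leq C|t|^{\epsilon-1}\mathrm e^{2|t|}$ uniformly in $x$ and
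\[
\int_0^\infty\mathrm e^{-pt}K_x(t)\dd t=G_{Z(p),x},\quad p>2.
\]
\end{lemma}

\begin{proof}
Choose $\theta\in(\frac\pi2,\pi)$ with $\alpha_n\theta<\pi$. If $|\arg p|\leq\theta$ and $\lambda\geq0$, then $\lambda$ and all the terms of $Z(p)$ lie in a convex cone of opening $\alpha_n\theta$. Hence $|Z(p)+\lambda|\geq c(|p|^{\alpha_n}+\lambda)$. As $0<r-s<2$, we obtain for $|p|\geq1$
\[
\|G_{Z(p),x}\|_s\leq C\sup_{\lambda\geq0}\frac{(1+\lambda)^{(r-s)/2}}{|p|^{\alpha_n}+\lambda}\leq C|p|^{-\epsilon}
\]
with some $\epsilon\in(0,1)$. Define $K_x(t)=\frac1{2\pi\mathrm i}\int\mathrm e^{pt}G_{Z(p),x}\dd p$, where the contour is the boundary of $\{|p|>1,\ |\arg p|<\theta\}$, oriented upward. The estimate and the holomorphy follow directly, and the Laplace transform is given by Cauchy's formula.
\end{proof}

\subsection{The Green function}\label{sec:green}

We write $G_z=G_{z,x_0}$ and $K=K_{x_0}$. For $\lambda\geq0$, let
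\[
\psi_\lambda=\sum_{j:\,\lambda_j=\lambda}\phi_j(x_0)\phi_j,\quad\text{so that}\quad G_z=\sum_\lambda\frac{\psi_\lambda}{z+\lambda},\quad\psi_\lambda(x_0)=\|\psi_\lambda\|_{L^2}^2 .
\]
Infinitely many $\psi_\lambda$ are nonzero, because $\delta_{x_0}\notin L^2(D)$.

Translate so that $x_0=0$. For $z>0$, let $F_z$ be the decaying fundamental solution of $z-\Delta$ in $\R^d$, and define on $\R^d$
\[
W_z=G_z-F_z,\quad\mu_z=(z-\Delta)W_z=(z-\Delta)G_z-\delta_0 .
\]
The distribution $\mu_z$ is supported in $\overline D$ and vanishes near the origin by \eqref{eq:hom}. In particular, $W_z$ is smooth near the origin. With $\gamma=\frac d2-1-s\in(-\frac12,1)$, polar coordinates give
\begin{equation}\label{eq:free}
\langle F_z,F_w\rangle_s=C_d\int_0^\infty\frac{\lambda^\gamma\dd\lambda}{(z+\lambda)(w+\lambda)}=\frac{\pi C_d}{\sin\pi\gamma}\,\frac{z^\gamma-w^\gamma}{z-w}.
\end{equation}
Here $C_d>0$ depends only on $d$, and the last expression is extended by continuity to $\gamma=0$ and to $z=w$.

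\begin{lemma}\label{lm:asym}
As $z\to+\infty$, we have $\|W_z\|_s=O(z^{-\infty})$. If $\gamma\neq0$, then for each fixed $w>0$ there is a constant $C(w)$ such that
\begin{equation}\label{eq:asym}
(z-w)\langle G_z,G_w\rangle_s\sim\frac{\pi C_d}{\sin\pi\gamma}z^\gamma+C(w)-\sum_{k=0}^\infty z^{-k-1}\Delta^k\Cc\mu_w(0).
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth cutoff that equals one near the origin and is supported in the neighborhood in \eqref{eq:hom}. Then
\[
W_z=(\chi-1)F_z+(z+A)^{-1}[\Delta,\chi]F_z .
\]
Both $(\chi-1)F_z$ and $[\Delta,\chi]F_z\in C_0^\infty(D)$ are $O(z^{-\infty})$ in the Schwartz space. This proves the first assertion.

It follows that $\langle G_z,G_w\rangle_s=\langle F_z,F_w\rangle_s+(F_z,v)+O(z^{-\infty})$, where $v=\Cc W_w$. The tempered distribution $v$ is smooth near the origin, so we may assume that $\chi v\in C_0^\infty(\R^d)$. Expanding $(z-\Delta)^{-1}(\chi v)$ in powers of $z^{-1}$, we get
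\[
(F_z,v)\sim\sum_{k=0}^\infty z^{-k-1}\Delta^kv(0).
\]
Multiplying by $z-w$, and using $(w-\Delta)v=\Cc\mu_w$ and \eqref{eq:free}, we obtain \eqref{eq:asym}.
\end{proof}

\subsection{The well-posedness}

The mild solution of \eqref{eq:main} is $u=\sum_ju_j(t)\phi_j(x)$, where $u_j$ is the solution of
\[
\sum_{k=1}^nb_k\partial_t^{\alpha_k}u_j+\lambda_ju_j=f\dot B^H(\phi_j)
\]
with zero initial data.

\begin{theorem}\label{thm:direct}
For all $x\in\overline D$ and $t\in[0,T]$, this series converges in mean square, and $\mathbb E|u(x,t)|^2\leq C\|f\|_{L^\infty}^2$. Moreover,
\begin{equation}\label{eq:cov}
\mathcal R(t,\tau)=\langle(f*K)(t),(f*K)(\tau)\rangle_s .
\end{equation}
\end{theorem}

\begin{proof}
We have $u_j=(f*k_j)\dot B^H(\phi_j)$, where $k_j$ has the Laplace transform $(Z(p)+\lambda_j)^{-1}$. By Lemma \ref{lm:K}, $(f*K_x)(t)$ belongs to $\Hs^{-s}$ and has norm at most $C\|f\|_{L^\infty}$. Its eigenfunction expansion is $\sum_j(f*k_j)(t)\phi_j(x)\phi_j$. Applying the isometry $\dot B^H$ gives $u(x,t)=\dot B^H((f*K_x)(t))$, which completes the proof.
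\end{proof}

\section{The inverse problem}\label{sec:4}

From now on, we compare two models in the same dimension $d$. Objects that belong to the second model carry a prime, and a prime never denotes a derivative.

\subsection{Reduction to a pair of operators}

The first step requires no genericity.

\begin{lemma}\label{lm:red}
Assume that $H\neq\frac12$, $f\neq0$, and $\mathcal R=\mathcal R'$. Then $Z'=Z$, $H'=H$, and $f'=\pm f$. Moreover, for all $\lambda,\bar\lambda\geq0$,
\begin{equation}\label{eq:gram}
\|\psi_\lambda\|_{L^2}=\|\psi'_\lambda\|_{L^2},\quad\langle\psi_\lambda,\psi_{\bar\lambda}\rangle_s=\langle\psi'_\lambda,\psi'_{\bar\lambda}\rangle_s .
\end{equation}
\end{lemma}

\begin{proof}
Translate both models so that $x_0=x_0'=0$.

\emph{Step 1: elimination of the source function.} Let $X$ be the closed span of the $\psi_\lambda$ in $\Hs^{-s}$, with the inner product $\langle\cdot,\cdot\rangle_s$. It contains all $G_z$ and $K(t)$. If $v\in X$ is orthogonal to $(f*K)(t)$ for all $t<T$, then $\langle K,v\rangle_s\equiv0$ by Lemma \ref{lm:tit}. Hence $\langle G_z,v\rangle_s\equiv0$, and taking residues gives $v=0$. The vectors $(f*K)(t)$ thus span a dense subspace of $X$. In particular, $\mathcal R\neq0$, so $f'\neq0$ and the same holds in the second model. By \eqref{eq:cov}, there is a unitary operator $J:X\to X'$ such that
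\begin{equation}\label{eq:J}
f*JK=f'*K'\quad\text{on }(0,T).
\end{equation}

For $v\in X'$, set $k_v=\langle JK,v\rangle_{s'}$ and $k_v'=\langle K',v\rangle_{s'}$. For $v,w\in X'$, we get from \eqref{eq:J}
\[
f*(k_v*k_w'-k_w*k_v')=f'*(k_v'*k_w'-k_w'*k_v')=0\quad\text{on }(0,T).
\]
The formula $(k_v*k_w')(t)=t\int_0^1k_v(t\xi)k_w'(t-t\xi)\dd\xi$ and Lemma \ref{lm:K} show that these convolutions are analytic on $(0,\infty)$. By Lemma \ref{lm:tit}, $k_v*k_w'=k_w*k_v'$ on $(0,\infty)$. Taking Laplace transforms, we see that the nonzero vectors $JG_{Z(p)}$ and $G'_{Z'(p)}$ are parallel for $p>2$. The functions $Z$ and $Z'$ are increasing bijections of $(0,\infty)$. With $\vartheta=Z'\circ Z^{-1}$, we conclude that
\begin{equation}\label{eq:par}
G'_{\vartheta(z)}=m(z)JG_z\quad\text{for all large }z>0,
\end{equation}
where $m$ is real, continuous, and nowhere zero. Replacing $(J,f)$ by $(-J,-f)$ if necessary, we may assume that $m>0$.

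\emph{Step 2: the orders.} Choose eigenfunctions $\phi_i'$ and $\phi_j'$ that do not vanish at the origin and satisfy $\lambda_i'\neq\lambda_j'$. Pairing \eqref{eq:par} with them gives
\[
\frac{\vartheta(z)+\lambda_j'}{\vartheta(z)+\lambda_i'}=\frac{\phi_j'(0)\,(JG_z,\phi_i')}{\phi_i'(0)\,(JG_z,\phi_j')}.
\]
Hence $\vartheta$ extends meromorphically to $\mathbb C$. By symmetry, so does $\vartheta^{-1}$, and the identity $\vartheta^{-1}(\vartheta(z))=z$ persists away from the poles of $\vartheta$. Thus $\vartheta$ takes each finite value at most once, and it is a M\"obius transformation by Picard's theorem. It is affine because $\vartheta(+\infty)=+\infty$. Since distinct powers of $p$ are linearly independent and both leading coefficients equal one, we obtain $Z'=Z$ and $\vartheta(z)=z$.

\emph{Step 3: the Hurst index.} For large $z$ and $w$, we now have
\begin{equation}\label{eq:mm}
\langle G_z',G_w'\rangle_{s'}=m(z)m(w)\langle G_z,G_w\rangle_s .
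\end{equation}
Put $w=\mathrm e^2z$. By \eqref{eq:free} and Lemma \ref{lm:asym},
\[
\lim_{z\to\infty}\frac{\langle G_z,G_w\rangle_s}{\|G_z\|_s\|G_w\|_s}=\frac{\sinh\gamma}{\gamma\sinh1}.
\]
By \eqref{eq:mm}, this limit is the same in both models. It is strictly increasing in $|\gamma|$, so $\gamma'=\pm\gamma$. Note that $0<|\gamma|<1$, since $H\neq\frac12$. Taking $w=z$ in \eqref{eq:mm}, we get
\begin{equation}\label{eq:m}
m(z)=z^{(\gamma'-\gamma)/2}+O(z^{-\infty}).
\end{equation}

Suppose that $\gamma'=-\gamma$. Fix a large $w$, multiply \eqref{eq:mm} by $z-w$, and expand both sides by \eqref{eq:asym} and \eqref{eq:m}. The powers $z^{-\gamma-k-1}$ occur only on the right-hand side, so $\Delta^k\Cc\mu_w(0)=0$ for all $k\geq0$. By Lemma \ref{lm:anti}, $\mu_w$ annihilates all smooth radial functions. However, the smooth radial solution $I_w$ of $(w-\Delta)I_w=0$ with $I_w(0)=1$ satisfies
\[
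(\mu_w,I_w)=(G_w,(w-\Delta)I_w)-1=-1 .
\]
This contradiction shows that $\gamma'=\gamma$, that is, $H'=H$.

\emph{Step 4: the source function and the normalization.} We expand \eqref{eq:mm} in the same way, now with $m(z)=1+O(z^{-\infty})$. The coefficient of $z^\gamma$ gives $m(w)=1$. Hence $JG_z=G_z'$ for all $z$, so $JK=K'$ and $J\psi_\lambda=\psi_\lambda'$. This proves the second identity in \eqref{eq:gram}. It also turns \eqref{eq:J} into $(f-f')*K'=0$, and Lemma \ref{lm:tit} gives $f=f'$.

The coefficients of $z^{-k-1}$ give $\Delta^k\Cc(\mu_w-\mu_w')(0)=0$ for all $k\geq0$. By Lemma \ref{lm:anti}, the average of $\mu_w-\mu_w'$ over all rotations is zero. The rotation average of $W_w-W_w'=G_w-G_w'$ is then a compactly supported solution of $(w-\Delta)v=0$, so it is zero as well. In particular, $W_w(0)=W_w'(0)$ for all large $w$. Therefore
\[
\sum_\lambda\|\psi_\lambda\|_{L^2}^2\Big(\frac1{z+\lambda}-\frac1{w+\lambda}\Big)=(G_z-G_w)(0)=(F_z-F_w)(0)+W_z(0)-W_w(0)
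\]
is the same in both models for large $z$ and $w$. The left-hand side is meromorphic in $z$, and its residues give the first identity in \eqref{eq:gram}.
\end{proof}

\subsection{Uniqueness}

Let
\[
\kappa=\nabla\cdot(\sigma\nabla\rho)\big|_{\partial D}.
\]
For $\sigma=I$, this is a constant multiple of the mean curvature of $\partial D$. We use the following two conditions.
\begin{enumerate}
\item[(A)] No eigenfunction of $A$ vanishes at $x_0$.
\item[(B)] If $d=2$, then $\mathrm d\kappa\not\equiv0$ on $\partial D$. If $d=3$, then $\mathrm d\kappa\wedge\mathrm d|\mathrm d\kappa|^2\not\equiv0$ on $\partial D$, where the norm is that of the metric induced by $g$.
\end{enumerate}
Condition (A) implies that all eigenvalues are simple. Both conditions are generic in the following sense.

\begin{lemma}\label{lm:gen}
Fix $D$ and a closed ball $B\subset D$, and consider the coefficients with $\sigma=I$ and $q=0$ in $B$, in the $C^\infty$ topology. Condition {\rm(B)} holds for an open and dense set of $\sigma$. For each $\sigma$, there is a residual set of $q\geq0$ for which {\rm(A)} holds at almost every $x_0\in B$.
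\end{lemma}

\begin{proof}
Condition (B) is clearly open. Let $(r,y)$ be boundary normal coordinates for $g$, let $b\in C^\infty(\partial D)$ be small, and let $\chi$ be a cutoff equal to one near $r=0$. Pull back $g$ by the map $(r,y)\mapsto(r+\chi(r)r^2b(y),y)$. This preserves the metric of $\partial D$ and replaces $\kappa$ by $\kappa-2b$. We can thus perturb the gradient and the Hessian of $\kappa$ at a point freely, which proves the density.

For (A), we use the standard perturbation argument (cf. \cite{Uhl}). Let $\varphi_1,\dots,\varphi_l$, $l\geq2$, be an orthonormal basis of an eigenspace. By unique continuation, $\varphi_1(x)\neq0$ at some $x\in D\setminus B$. If $v\geq0$ is a bump of mass one concentrated at $x$, then the matrix $(v\varphi_i,\varphi_j)$ is close to a matrix of rank one, so it is not scalar. Replacing $q$ by $q+\epsilon v$ therefore splits the eigenvalue. It follows that simplicity of any fixed number of eigenvalues is an open and dense condition. Finally, each eigenfunction is analytic and not identically zero in the interior of $B$, so its zero set there has measure zero.
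\end{proof}

For the next three lemmas, we assume the hypotheses of Lemma \ref{lm:red}, condition (A) for both models, and condition (B) for the first. By (A), the nonzero $\psi_\lambda$ form an orthogonal basis of $L^2(D)$, and likewise in $D'$. By \eqref{eq:gram}, the rule $U\psi_\lambda=\psi_\lambda'$ defines a unitary operator $U:L^2(D)\to L^2(D')$. It maps each $\Hs^r$ isometrically onto its counterpart, and
\begin{equation}\label{eq:U}
UA=A'U,\quad U\Cc_D=\Cc_{D'}U,\quad U\delta_{x_0}=\delta_{x_0'}.
\end{equation}

\begin{lemma}\label{lm:rho}
We have $U(\rho v)=\rho'Uv$ for all $v\in L^2(D)$. In particular, $U$ maps $C_0^\infty(D)$ onto $C_0^\infty(D')$.
\end{lemma}

\begin{proof}
If $v\in C_0^\infty(D)$, then $\Cc_Dv\in C^\infty(\overline D)\subset\Hs^r$ for all $r<\frac32$. By \eqref{eq:U}, the function $Uv\in C^\infty(\overline{D'})$ satisfies the hypothesis of Lemma \ref{lm:bdry}. Hence $Uv=0$ on $\partial D'$.

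Now let $r>0$ and $v\in C_0^\infty(\{\rho>r\})$. By the finite speed of propagation, $\cos(t\sqrt A)v\in C_0^\infty(D)$ for $|t|<r$. For these $t$, the smooth wave
\[
\cos(t\sqrt{A'})Uv=U\cos(t\sqrt A)v
\]
vanishes on $\partial D'$, and so does its conormal derivative. Lemma \ref{lm:ucp} gives $Uv=0$ in $\{\rho'<r\}$. The level sets of $\rho$ and $\rho'$ have measure zero, and the same argument applies to $U^{-1}$. Thus $U$ maps $L^2(\{\rho>r\})$ onto $L^2(\{\rho'>r\})$ for every $r>0$. Being unitary, it intertwines the spectral projections of multiplication by $\rho$ and by $\rho'$, which completes the proof.
\end{proof}

\begin{lemma}\label{lm:sheets}
There are an open ball $O\subset D'$, diffeomorphisms $\Psi_1,\dots,\Psi_N$ of $O$ onto disjoint open subsets of $D$, and nowhere vanishing functions $\omega_i\in C^\infty(O)$ such that
\begin{equation}\label{eq:sheets}
Uv=\sum_{i=1}^N\omega_i\,v\circ\Psi_i\quad\text{in }O,\qquad v\in L^2(D).
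\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the operator $U$ near the boundary.} Choose $\epsilon>0$ so that boundary normal coordinates $(r,y)$ are valid on the closures of the collars $\mathcal N=\{0<\rho<\epsilon\}$ and $\mathcal N'=\{0<\rho'<\epsilon\}$. Write $\mathrm dx=j(r,y)\dd r\dd y$, where $\mathrm dy$ is the smooth density on $\partial D$ for which $j(0,y)=1$. Then
\[
\sigma\nabla\rho\cdot\nabla=\partial_r,\quad\nabla\cdot(\sigma\nabla\rho)=\partial_r\log j .
\]
The map $v\mapsto\tilde v=j^{1/2}v$ identifies $L^2(\mathcal N)$ with $L^2(0,\epsilon)\otimes L^2(\partial D)$. It transforms the commutator $[\rho,A]=2\partial_r+\partial_r\log j$ into $2\partial_r$. By Lemma \ref{lm:rho} and \eqref{eq:U}, the restriction of $U$ to $L^2(\mathcal N)$ becomes a unitary operator $\tilde U$ that commutes with bounded functions of $r$ and, on test functions, with $\partial_r$.

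For $b\in C^\infty(\partial D)$, put $w=\tilde U(1\otimes b)$. For every $\chi\in C_0^\infty(0,\epsilon)$, the function $\chi w=\tilde U(\chi\otimes b)$ is smooth and satisfies $\partial_r(\chi w)=(\partial_r\chi)w$. Hence $w$ does not depend on $r$. It follows that $\tilde U=I\otimes V$ for a unitary operator $V:L^2(\partial D)\to L^2(\partial D')$.

For $v\in\Hs^\infty$, the boundary condition reads $2\partial_r\tilde v=\kappa\tilde v$ at $r=0$, and $Uv$ satisfies the corresponding condition with $\kappa'$. Therefore $V(\kappa b)=\kappa'Vb$ for $b=v|_{\partial D}$. These traces are dense in $L^2(\partial D)$, since $\Hs^\infty$ is dense in $H^1(D)$. Thus $V\kappa=\kappa'V$.

\emph{Step 2: common coordinates.} Call two smooth real functions $h$ on $\overline{\mathcal N}$ and $h'$ on $\overline{\mathcal N'}$ \emph{matched} if $U(hv)=h'Uv$ for all $v\in L^2(\mathcal N)$. Sums, products, and smooth functions of matched pairs are matched. If $(h,h')$ and $(l,l')$ are matched, then so are $\sigma\nabla h\cdot\nabla l$ and $\sigma'\nabla h'\cdot\nabla l'$, because
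\[
[[A,h],l]=-2\sigma\nabla h\cdot\nabla l\quad\text{on }C_0^\infty(\mathcal N).
\]
By Lemma \ref{lm:rho} and Step 1, the functions
\[
h_1=\rho,\quad h_2(r,y)=\kappa(y),\quad h_3=\sigma\nabla h_2\cdot\nabla h_2,\quad\Xi=\det(\sigma\nabla h_k\cdot\nabla h_l)_{k,l=1}^d
\]
are matched with their primed counterparts. Condition (B) implies that $\Xi\not\equiv0$. Hence $\Xi'(x_*)>0$ at some $x_*\in\mathcal N'$. The map $\mathbf h=(h_1,\dots,h_d)$ is a local diffeomorphism wherever $\Xi>0$, and the same holds for $\mathbf h'$.

\emph{Step 3: the local formula.} Choose $\chi_1\in C_0^\infty(0,\epsilon)$ and $\chi_2\in C_0^\infty(0,\infty)$ so that $\chi_1(\rho')\chi_2(\Xi')=1$ near $x_*$. Put $\eta=\chi_1(\rho)\chi_2(\Xi)$. For $x$ near $x_*$ and $v\in\Hs^\infty$, we have
\[
(Uv)(x)=(U(\eta v))(x)=:\ell_x(v).
\]
The distribution $\ell_x$ is supported in $\operatorname{supp}\eta$ and satisfies $(h_k-h_k'(x))\ell_x=0$ for $k=1,\dots,d$. Near each point of $\operatorname{supp}\eta$, these $h_k$ are coordinates. Thus $\ell_x$ is a linear combination of Dirac masses on the finite set $\mathbf h^{-1}(\mathbf h'(x))\cap\operatorname{supp}\eta$.

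For $x=x_*$, surround the points of this set by disjoint open sets $O_i$ on which $\mathbf h$ is a diffeomorphism. By compactness, the set stays in $\bigcup_iO_i$ when $x$ lies in a small ball $O$ about $x_*$. This gives \eqref{eq:sheets} for $v\in\Hs^\infty$, with $\Psi_i=(\mathbf h|_{O_i})^{-1}\circ\mathbf h'$. Testing with $v\in C_0^\infty(O_i)$ equal to one on $\Psi_i(O)$ shows that $\omega_i$ is smooth. The formula extends to $L^2(D)$ by density. After replacing $O$ by a ball contained in it, each $\omega_i$ is either identically zero or nowhere zero, and we discard the former. At least one term remains, since $U$ is onto.
\end{proof}

\begin{lemma}\label{lm:rigid}
The functions $\omega_i$ are constant, and the maps $\Psi_i$ are restrictions of distinct rigid motions of $\R^d$. For $v\in C_0^\infty(D)$, the identity \eqref{eq:sheets} holds in all of $\R^d$.
\end{lemma}

\begin{proof}
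Applying \eqref{eq:sheets} to $\Cc_Dv$ and using \eqref{eq:U}, we get
\begin{equation}\label{eq:sheetsC}
\Cc Uv=\sum_{k=1}^N\omega_k\,(\Cc v)\circ\Psi_k\quad\text{in }O,\qquad v\in C_0^\infty(D).
\end{equation}
Fix $i$ and $y\in O$, and let $v$ run through mollifications of $\delta_{\Psi_i(y)}$, which converge in $\Hs^{-2}$. By Lemma \ref{lm:rho}, the functions $Uv$ are supported in a fixed compact subset of $D'$, and they converge to a distribution $\mu$. By \eqref{eq:sheets}, we have
\[
\mu=\omega_i(y)|\det\mathrm d\Psi_i(y)|^{-1}\delta_y\quad\text{in }O.
\]
We pass to the limit in \eqref{eq:sheetsC}. The part of $\mu$ outside $O$ and the terms with $k\neq i$ contribute functions that are smooth near $y$. By \eqref{eq:kernel},
\begin{equation}\label{eq:sing}
\omega_i(x)|\Psi_i(x)-\Psi_i(y)|^{2s-d}-\frac{\omega_i(y)}{|\det\mathrm d\Psi_i(y)|}|x-y|^{2s-d}=O(1),\quad x\to y .
\end{equation}
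The leading terms must cancel, so $|\mathrm d\Psi_i(y)e|^{2s-d}=|\det\mathrm d\Psi_i(y)|^{-1}$ for all unit vectors $e$. Thus $\mathrm d\Psi_i(y)$ is an orthogonal matrix times a number $L>0$ with $L^{2s-d}=L^{-d}$. Since $s\neq0$, we have $L=1$. This holds at every $y\in O$, so $\Psi_i$ is the restriction of a rigid motion. These motions are distinct, because the sets $\Psi_i(O)$ are disjoint. Now \eqref{eq:sing} gives $\omega_i(x)-\omega_i(y)=O(|x-y|^{d-2s})$. As $d-2s>1$, the function $\omega_i$ is constant.

For $v\in C_0^\infty(D)$, let $w=Uv-\sum_i\omega_i\,v\circ\Psi_i\in C_0^\infty(\R^d)$. The operator $\Cc$ commutes with rigid motions, so \eqref{eq:sheets} and \eqref{eq:sheetsC} state that $w=\Cc w=0$ in $O$. Lemma \ref{lm:anti} gives $w=0$.
\end{proof}

We can now prove the main result. Rigid motions are allowed to reverse the orientation.

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$ and $T>0$. Consider two models that satisfy {\rm(A)}. Assume that the first satisfies {\rm(B)}, $H\neq\frac12$, and $f\neq0$. Then $\mathcal R=\mathcal R'$ on $(0,T)^2$ if and only if
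\[
H'=H,\quad n'=n,\quad\alpha_k'=\alpha_k,\quad b_k'=b_k,\quad f'=\pm f,
\]
and there is a rigid motion $Sx=Qx+c$ such that
\[
D'=S(D),\quad x_0'=Sx_0,\quad\sigma'\circ S=Q\sigma Q^\top,\quad q'\circ S=q .
\]
\end{theorem}

\begin{proof}
The conditions are sufficient, because the law of the noise is invariant under rigid motions. Conversely, let $\mathcal R=\mathcal R'$. The first group of identities is contained in Lemma \ref{lm:red}.

Let $S_i=\Psi_i^{-1}$, with $\Psi_i$ as in Lemma \ref{lm:rigid}. For $x\in D$ outside a finite union of proper affine subspaces, the points $S_ix$ are distinct. If $v$ is a test function supported close to such a point $x$, then the terms of $Uv=\sum_i\omega_i\,v\circ\Psi_i$ have disjoint supports. Lemma \ref{lm:rho} and \eqref{eq:U} then show, for each $i$, that
\begin{equation}\label{eq:each}
S_ix\in D',\quad\rho'(S_ix)=\rho(x),\quad A'(v\circ\Psi_i)=(Av)\circ\Psi_i .
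\end{equation}
By continuity, $S_i(\overline D)\subset\overline{D'}$ and $\rho'\circ S_i=\rho$ on $\overline D$. Hence $S_i(D)\subset D'$ and $S_i(\partial D)\subset\partial D'$. The set $S_i(D)$ is therefore open and closed in the connected set $D'$, so $S_i(D)=D'$. The last identity in \eqref{eq:each} shows that $S_i$ carries $(\sigma,q)$ to $(\sigma',q')$ on a dense subset of $D$, and hence everywhere. Finally,
\[
\delta_{x_0'}=U\delta_{x_0}=\sum_{i=1}^N\omega_i\delta_{S_ix_0},
\]
so $S_ix_0=x_0'$ for some $i$. Taking $S=S_i$ completes the proof.
\end{proof}

\subsection{Nonuniqueness}

The restriction on the Hurst index in Theorem \ref{thm:main} is sharp.

\begin{theorem}\label{thm:white}
For every model with $H=\frac12$, there is a model with $H'=\frac12$ and $\mathcal R'=\mathcal R$ whose domain is not congruent to $D$. It satisfies {\rm(A)} and {\rm(B)} whenever the first model does.
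\end{theorem}

\begin{proof}
Let $\Psi$ be a volume-preserving diffeomorphism of $\R^d$ that is the identity near $x_0$ and increases the diameter of $D$. For instance, one can use the flow of a divergence-free vector field, supported in a thin closed tube, that moves one point of $\partial D$ far from $x_0$. Put
\[
D'=\Psi(D),\quad\sigma'\circ\Psi=\mathrm d\Psi\,\sigma\,\mathrm d\Psi^\top,\quad q'\circ\Psi=q,
\]
and keep the rest of the model. The map $v\mapsto v\circ\Psi^{-1}$ is unitary in $L^2$, intertwines $A$ and $A'$, and takes $K$ to $K'$. Since $\langle\cdot,\cdot\rangle_0$ is the $L^2$ inner product, \eqref{eq:cov} gives $\mathcal R'=\mathcal R$. Conditions (A) and (B) are preserved, because $\Psi$ takes $g$ to $g'$ and preserves the Lebesgue measure.
\end{proof}

Some genericity is also needed when $H\neq\frac12$.

\begin{example}
Let $D$ be the unit ball, $x_0=0$, $q=0$, and $\sigma=I+b(x)(|x|^2I-xx^\top)$, where $b\geq0$ is smooth and vanishes near the origin. Since $\sigma x=x$, the Green function $G_z$ is radial and does not depend on $b$. For every $H$, the data is therefore independent of $b$.
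\end{example}

\section{Homogeneous planar domains}\label{sec:5}

In this section, $d=2$, $\sigma=I$, $q=0$, and $s\neq0$. We remove all conditions on the second model by showing that it cannot have eigenfunctions that are hidden from its sensor.

We use the following classical facts. Let $p_t(x,y)$ be the Neumann heat kernel of $D$, and let $p_t^0(x,y)$ be the heat kernel of $\R^2$. The construction of $p_t$ by reflection (cf. \cite{MS}) gives, for $t\leq1$,
\begin{equation}\label{eq:heat}
0\leq p_t(x,y)\leq Ct^{-1}\mathrm e^{-c|x-y|^2/t},\quad|p_t(x,y)-p_t^0(x,y)|\leq Ct^{-1}\mathrm e^{-c\rho(x)^2/t}.
\end{equation}
Under parabolic rescaling about a boundary point, $p_t$ converges to the half-plane kernel $p_t^0(x,y)+p_t^0(x,y^*)$, where $y^*$ is the mirror image of $y$. Moreover, if $D$ has $l(D)$ holes, then
\begin{equation}\label{eq:heattrace}
\sum_{j\geq0}\mathrm e^{-t\lambda_j}=\frac{|D|}{4\pi t}+\frac{|\partial D|}{8\sqrt{\pi t}}+\frac{1-l(D)}6+o(1),\quad t\to0.
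\end{equation}
Finally, a normalized Neumann eigenfunction $\phi$ with eigenvalue $\lambda>0$ satisfies
\begin{equation}\label{eq:tataru}
\|\phi\|_{L^2(\partial D)}^2\leq C\lambda^{1/3},\quad\|\phi\|_{H^1(\partial D)}^2\leq C\lambda^{3/2}.
\end{equation}
The first bound is due to Tataru \cite{Tat98}, and the second follows from the trace theorem in $H^{3/2}(D)$.

\begin{lemma}\label{lm:defect}
For a normalized eigenfunction $\phi$ with eigenvalue $\lambda>0$, let $\beta(\phi)=\lambda^{-s}-\|\phi\|_s^2$. Then $|\beta(\phi)|\leq C\lambda^{-s-1/12}$. Moreover, there is a constant $C_s\neq0$, depending only on $s$, such that
\[
\sum_{j\geq1}\mathrm e^{-t\lambda_j}\beta(\phi_j)=\big(C_s|\partial D|+o(1)\big)t^{s-1/2},\quad t\to0.
\]
\end{lemma}

\begin{proof}
For $z>0$, put $Q_z(\phi)=((z+A)^{-1}\phi,\phi)-(F_z*\phi,\phi)$. For $\lambda,\xi>0$ and $|s|<1$, we have
\[
\lambda^{-s}-\xi^{-s}=\frac{\sin\pi s}\pi\int_0^\infty z^{-s}\Big(\frac1{z+\lambda}-\frac1{z+\xi}\Big)\dd z .
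\]
Taking $\xi=|\zeta|^2$ and integrating against $(2\pi)^{-2}|\hat\phi(\zeta)|^2$, we obtain
\begin{equation}\label{eq:beta}
\beta(\phi)=\frac{\sin\pi s}\pi\int_0^\infty z^{-s}Q_z(\phi)\dd z .
\end{equation}

The two terms of $Q_z(\phi)$ are the maxima of $2(\phi,v)-\int(|\nabla v|^2+zv^2)$ over $H^1(D)$ and over $H^1(\R^2)$, respectively. Hence
\[
0\leq Q_z(\phi)\leq\int_{\R^2\setminus D}\left(|\nabla v|^2+zv^2\right)\dd x
\]
for every extension $v\in H^1(\R^2)$ of the first maximizer $\phi/(z+\lambda)$. We take $v(y+r\nu(y))=\chi(kr)\phi(y)/(z+\lambda)$ outside $D$, where $\chi$ is a fixed cutoff with $\chi(0)=1$. For every $k\geq\max\{1,\sqrt z\}$, this gives
\begin{equation}\label{eq:Q}
0\leq Q_z(\phi)\leq\frac C{(z+\lambda)^2}\left(k\|\phi\|_{L^2(\partial D)}^2+k^{-1}\|\phi\|_{H^1(\partial D)}^2\right).
\end{equation}
For $\lambda\geq1$, choose $k=\sqrt z+\lambda^{7/12}$. By \eqref{eq:tataru}, the expression in parentheses is at most $C(\sqrt z\,\lambda^{1/3}+\lambda^{11/12})$. Inserting this into \eqref{eq:beta} proves the first assertion.

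Next, let $\Sigma(z,t)=\sum_{j\geq1}\mathrm e^{-t\lambda_j}Q_z(\phi_j)$ for $t\leq\frac12$. We have
\begin{equation}\label{eq:Sigma}
\Sigma(z,t)+Q_z(\phi_0)=\int_0^\infty\mathrm e^{-z\tau}P(\tau,t)\dd\tau,\quad P(\tau,t)=\iint_{D\times D}(p_\tau-p_\tau^0)\,p_t\dd x\dd y .
\end{equation}
Since $\int_Dp_t(x,y)\dd y=1$, it follows from \eqref{eq:heat} that $|P(\tau,t)|\leq C(1+\tau^{-1/2})$. For fixed $\tau>0$, rescaling by $\sqrt t$ and dominated convergence give
\[
\lim_{t\to0}\sqrt t\,P(t\tau,t)=|\partial D|\int_0^\infty\int_{y_2>0}p_\tau^0(x,y^*)\left(p_1^0(x,y)+p_1^0(x,y^*)\right)\dd y\dd x_2,
\]
where $x=(0,x_2)$. By \eqref{eq:Q}, $Q_z(\phi_0)=O(z^{-3/2})$ as $z\to\infty$. We conclude that
\begin{equation}\label{eq:lim}
\lim_{t\to0}t^{-1/2}\Sigma(\xi/t,t)=|\partial D|\,\Theta(\xi),\quad\xi>0,
\end{equation}
with a positive function $\Theta$ that does not depend on $D$.

It remains to integrate \eqref{eq:lim}. For $z\leq1$, Weyl's law gives $\Sigma(z,t)\leq\sum_{j\geq1}\mathrm e^{-t\lambda_j}/\lambda_j\leq C\log(1/t)$. For $z\geq1$, \eqref{eq:Sigma} gives $\Sigma(z,t)\leq Cz^{-1/2}$. For $i=0,1$, the smoothing estimate $\|\mathrm e^{-tA/2}\|_{L^2(D)\to C^i(\overline D)}\leq Ct^{-(1+i)/2}$ implies that
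\[
\sum_j\mathrm e^{-t\lambda_j}\|\phi_j\|_{H^i(\partial D)}^2\leq Ct^{-1-i}.
\]
Hence \eqref{eq:Q} with $k=\sqrt z$ gives $\Sigma(z,t)\leq Cz^{-3/2}t^{-1}$ for $z\geq1/t$. Altogether,
\[
t^{-1/2}\Sigma(\xi/t,t)\leq C\min\{\xi^{-1/2},\xi^{-3/2}\},\quad\xi\geq t .
\]
The right-hand side is integrable against $\xi^{-s}$, because $|s|<\frac12$. The range $z\leq1$ contributes $O(\log(1/t))=o(t^{s-1/2})$. By \eqref{eq:beta}, \eqref{eq:lim}, and dominated convergence, the second assertion holds with
\[
C_s=\frac{\sin\pi s}\pi\int_0^\infty\xi^{-s}\Theta(\xi)\dd\xi\neq0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:plane}
Consider two planar models with $\sigma=\sigma'=I$ and $q=q'=0$. Assume that $D$ is simply connected, that the first model satisfies {\rm(A)}, and that $H\neq\frac12$ and $f\neq0$. If $\mathcal R=\mathcal R'$ on $(0,T)^2$, then all the conclusions of Theorem \ref{thm:main} hold. In particular, a rigid motion takes $(D,x_0)$ to $(D',x_0')$.
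\end{theorem}

\begin{proof}
By Lemma \ref{lm:red}, $s'=s$, and $U\psi_\lambda=\psi_\lambda'$ defines an isometry of $L^2(D)$ into $L^2(D')$. Each $U\phi_j$ is an eigenfunction of $A'$ with eigenvalue $\lambda_j$, and $\beta(U\phi_j)=\beta(\phi_j)$. Since $\|\psi_0\|_{L^2}^2=1/|D|$, we also have $|D|=|D'|$.

Complete $\{U\phi_j\}$ to an orthonormal eigenbasis of $A'$ by eigenfunctions $\phi_k^*$ with eigenvalues $\lambda_k^*>0$. By \eqref{eq:heattrace},
\begin{equation}\label{eq:hidden}
\sum_k\mathrm e^{-t\lambda_k^*}=\frac{|\partial D'|-|\partial D|}{8\sqrt{\pi t}}-\frac{l(D')}6+o(1).
\end{equation}
Taking $t=1/\Lambda$, we see that the number of $\lambda_k^*\leq\Lambda$ is $O(\Lambda^{1/2})$. The first assertion of Lemma \ref{lm:defect} and a dyadic decomposition now give
\[
\sum_k\mathrm e^{-t\lambda_k^*}|\beta(\phi_k^*)|\leq C+C\sum_{i\geq0}2^{i(\frac12-s-\frac1{12})}\mathrm e^{-2^it}=o(t^{s-1/2}).
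\]
On the other hand, the second assertion, applied to both domains, gives
\[
\sum_k\mathrm e^{-t\lambda_k^*}\beta(\phi_k^*)=\big(C_s(|\partial D'|-|\partial D|)+o(1)\big)t^{s-1/2}.
\]
Hence $|\partial D'|=|\partial D|$. The right-hand side of \eqref{eq:hidden} then has a nonpositive limit, so there is no $\phi_k^*$. Every eigenfunction of $A'$ is thus a multiple of some $\psi_\lambda'$, and the second model satisfies (A).

Finally, $D$ is not a disk, since a disk has multiple eigenvalues. The curvature of the connected curve $\partial D$ is therefore not constant. Thus (B) holds, and Theorem \ref{thm:main} applies.
\end{proof}

The Neumann spectrum of a generic domain is simple \cite[Chapter 6]{Hen}, and then (A) holds for almost every $x_0\in D$. Hence, for almost every position of the sensor, a generic simply connected planar domain is determined among all smooth bounded planar domains.

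\section{Conclusion}\label{sec:6}

This paper shows that the covariance of a stochastic time-fractional diffusion-wave equation at one point generically determines the domain, the anisotropic medium, the fractional orders, and the source. The decisive parameter is the Hurst index. The result holds for every $H\neq\frac12$ and fails for white noise.

Several questions are left open. Outside the setting of Theorem \ref{thm:plane}, we do not know whether (A) can be dropped for the second model. We also do not know whether (B) and \eqref{eq:hom} are needed when (A) holds. The Dirichlet condition would require a different version of Lemma \ref{lm:rho}. Finally, the results concern uniqueness from the exact covariance, and they provide neither a stability estimate nor a numerical method for finitely many samples.

\end{document}
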